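# The Centroid Rule: A Sharp Threshold for SVM with Outliers under Bounded Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Random Gradient Descent Tree of Ding and Xu finds a nearly optimal margin for SVM with outliers. Its size is exponential in $(D/\rho)^2$, where $D$ is the diameter of the inliers and $\rho$ is the optimal margin. In high dimensions, the diameter is usually much larger than the spread of the data in any one direction. In this paper, we ask what margin can be found efficiently when only the standard deviation of the inliers, or another directional moment, is bounded. As the slack in the number of outliers tends to zero, the answer is a single curve for all moments: the best attainable fraction of $\rho$ is $\min_\theta(\sec\theta-s\sin\theta)$, where $s\le2$ is the normalized spread. The direction of a robust centroid attains this curve. Improving on it is NP-hard for the standard deviation, and impossible in polynomial time for every higher moment under the randomized Exponential Time Hypothesis. For fixed slack, we determine the optimal loss of margin up to a constant factor.

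## 1 Introduction

In SVM with outliers, we may discard a fraction $\gamma$ of $n$ points in $\mathbb R^d$, and wish to separate the rest by the widest possible margin $\rho$. The Random Gradient Descent Tree, or RGD-tree (Ding and Xu 2015), gives an $(\epsilon,\delta)$-approximation: a margin of width $(1-\epsilon)\rho$ that misclassifies at most $(1+\delta)\gamma n$ points. Its running time is linear in $nd$, with a factor depending on the diameter $D$ of the inliers. Later work reduced this factor to $(1+1/\delta)^{O(D^2/(\epsilon\rho^2))}$ (Ding 2020). A nearly quadratic exponent is necessary under the randomized Exponential Time Hypothesis (ETH) (Diakonikolas, Kane, and Manurangsi 2019).

The diameter, however, hides a dependence on the dimension. The RGD-tree was tested on Gaussian classes, and a spherical Gaussian with standard deviation $\sigma$ produces samples of diameter $\Omega(\sigma\sqrt d)$. It is thus natural to ask **whether $D$ can be replaced by $\sigma$, or by some higher directional moment**.

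Existing results do not settle this. Robust SVM methods control the hinge loss or the classification error under distributional assumptions (Diakonikolas et al. 2019; Talwar 2020). Recent proper learners treat Gaussian or log-concave data (Tikhonov and Vasilyan 2026; Zheng 2026). None of these approximates the optimal margin. Known hardness results (Feldman et al. 2012; Diakonikolas, Kane, and Manurangsi 2019; Ding, Yang, and Huang 2021) do not relate the attainable margin to the spread of the inliers. Barriers to exploiting higher moments are known for mean estimation, based on small-set expansion (Hopkins and Li 2019).

### 1.1 Our Results

Suppose that the $q$-th central moment of the inliers is at most $\sigma^q$ in every direction. Let $\beta=\delta\gamma/(1-\gamma)$ be the fraction of inliers that we may give up, and define

$$s=\frac{\sigma}{\rho\,\beta^{1/q}},\qquad \phi(s)=\min_{0\le\theta<\pi/2}(\sec\theta-s\sin\theta).$$

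The function $\phi$ behaves like $1-s^2/2$ near zero, is about $0.647$ at $s=1$, and vanishes at $s=2$. We obtain the following results for $\gamma\le1/5$.

1. As $\delta\to0$, the direction of a robust centroid yields width $\phi((1+o(1))s)\rho$, in time $O(nd)+\tilde O(d^2)$ and for any diameter (Theorem 2). A direct use of Chebyshev's inequality gives only about $(1-s)\rho$.
2. Polynomial-time algorithms cannot do better (Theorem 4). This is an NP-hardness result for $q=2$, and rests on randomized ETH for $q>2$. For two classes with equal outlier fractions, the threshold is $\phi(s_1+s_2)$.
3. For every $\delta\in(0,1)$, the smallest attainable $\epsilon$ is $\Theta_q(\min\{1,s^2\})$ (Theorem 5). For $q=2$ we also cover $1\le\delta\le1/(5\gamma)$ (Theorem 9). Over this whole range the smallest $\epsilon$ is
$$\Theta\Big(\min\Big\{1,\ \frac{\sigma^2}{\rho^2\gamma\,\delta(1+\delta)}\Big\}\Big).$$

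The diameter corresponds to $q=\infty$, where the RGD-tree attains every $\epsilon>0$. Hence no finite moment can take its place.

## 2 The Centroid Rule

We fix the notation in Section 2.1. Sections 2.2 and 2.3 give the one-class algorithm and its analysis. Section 2.4 treats two classes, and Section 2.5 bounds the complexity.

### 2.1 Directional Spread and One-class SVM

Point-sets are multisets. Throughout, $q\ge2$ is a fixed integer, $0<\gamma\le1/5$, and $\gamma n$ is an integer. Until Section 4 we assume $0<\delta<1$. A margin with unit normal $u$ and width $r>0$ *misclassifies* $p$ if $\langle u,p\rangle<r$.

**Definition 1** (Ding and Xu 2015). *Let $P$ consist of $n$ points in $\mathbb R^d$. Let $\rho>0$ be the largest width of a margin misclassifying at most $\gamma n$ of them. An optimal subset $P_{opt}$ consists of $(1-\gamma)n$ points classified correctly by such a margin. An $(\epsilon,\delta)$-approximation has width at least $(1-\epsilon)\rho$ and misclassifies at most $(1+\delta)\gamma n$ points.*

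**Definition 2** (Directional Spread). *For a point-set $Q$ with centroid $\mu$, let*

$$\|Q\|_q=\max_{\|u\|=1}\Big(\frac1{|Q|}\sum_{p\in Q}|\langle u,p\rangle|^q\Big)^{1/q},\qquad \sigma_q(Q)=\|Q-\mu\|_q .$$

*An input $(P,\sigma)$ is $s$-concentrated if some optimal subset satisfies $\sigma_q(P_{opt})\le\sigma\le s\rho\beta^{1/q}$.*

Nothing is assumed about the outliers. We need a few properties of $\phi$.

**Lemma 1.** *The function $\phi$ is concave, with $\phi(0)=1$ and $\phi(2)=0$. For $0\le a\le b\le2$,*

$$\frac{b^2-a^2}{6}\le\phi(a)-\phi(b)\le\frac{b^2-a^2}{2}.$$

*Proof.* A minimum of affine functions is concave. The minimizer $\theta(s)$ solves $s=\sin\theta/\cos^3\theta$, so it increases from $0$ to $\pi/4$ on $[0,2]$. This gives the two values. Moreover $-\phi'(s)=\sin\theta=s\cos^3\theta\in[s/3,s]$, and we integrate. □

We also use the following result on robust mean estimation.

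**Theorem 1** (Cheng, Diakonikolas, and Ge 2019). *Consider a distribution on $\mathbb R^d$ with mean $\mu$ and covariance at most $\sigma^2I$. We are given $\sigma$ and $O(d\log d)$ samples, up to a quarter of which have been replaced arbitrarily. In $\tilde O(d^2)$ time, one can find $x$ with $\|x-\mu\|\le C_0\sigma$ with probability at least $9/10$, where $C_0$ is an absolute constant.*

### 2.2 The Centroid Rule for One-class SVM with Outliers

**Main idea.** Classifying along the mean is a classical method (see, *e.g.,* Kalai et al. 2008). The usual analysis applies a tail bound in the direction of the mean, which loses a first-order term. However, the inliers already satisfy an exact inequality along the optimal normal. We therefore apply the tail bound only in the orthogonal direction in which the mean is tilted. A large tilt makes the mean long, which partly compensates for the loss.

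**Algorithm 1** Centroid Rule

> **Input:** $P$, $\sigma$, $\gamma$ and $\delta$.
> **Output:** A margin misclassifying at most $(1+\delta)\gamma n$ points.
> 1. Apply Theorem 1 to independent uniform samples from $P$, and obtain $x$.
> 2. Return the normal $u=x/\|x\|$. As the width, return the $(\lfloor(1+\delta)\gamma n\rfloor+1)$-th smallest value of $\langle u,p\rangle$ over $p\in P$.

### 2.3 Correctness

**Theorem 2.** *Let the input be $s$-concentrated, and suppose that $s'=(1+3C_0\beta^{1/q})s<2$. With probability at least $4/5$, Algorithm 1 returns a margin of width at least $\phi(s')\rho\ge(1-s'^2/2)\rho$.*

The geometric part of the proof is the following lemma.

**Lemma 2.** *Let $u^*$ be a unit vector with $\langle u^*,\mu\rangle\ge\rho$. Let $\|x-\mu\|\le\Delta$, $r\ge0$, and $s'=(r+3\Delta)/\rho<2$. Then $x\ne0$, and there is a vector $w$ with $\|w\|\le1$ such that, for every $z$,*

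$$\langle u^*,z\rangle\ge\rho\ \text{ and }\ \langle w,z-\mu\rangle\le r\quad\Longrightarrow\quad\langle x/\|x\|,z\rangle\ge\phi(s')\rho .$$

*Proof.* We have $\langle u^*,x\rangle\ge\rho-\Delta>0$. Write $u=x/\|x\|=u^*\cos\theta-w\sin\theta$, where $0\le\theta<\pi/2$ and $w$ is a unit vector orthogonal to $u^*$ (take $w=0$ if $\theta=0$). Then $\|x\|\ge(\rho-\Delta)\sec\theta$, and so

$$\langle w,z\rangle\le r+\Delta+\langle w,x\rangle\le r+\Delta-(\rho-\Delta)\tan\theta .$$

Consequently,

$$\langle u,z\rangle\ge\rho\cos\theta+(\rho-\Delta)\sin\theta\tan\theta-(r+\Delta)\sin\theta.\tag{1}$$

Note that $\cos\theta+\sin\theta\tan\theta=\sec\theta$. If $\theta\le\pi/3$, then $\tan\theta\le2$, and the right side of (1) is at least $\rho\sec\theta-(r+3\Delta)\sin\theta\ge\phi(s')\rho$.

If $\theta>\pi/3$, it is at least $2(\rho-\Delta)-(r+\Delta)=(2-s')\rho$. This suffices, since the angle $\pi/4$ shows that $\phi(s')\le(2-s')/\sqrt2$. □

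*Proof.* **(of Theorem 2)** The uniform distribution on $P_{opt}$ has covariance at most $\sigma^2I$. Let $\mu$ be its mean. Once the sample size exceeds an absolute constant, at most a quarter of the sample are outliers with probability $9/10$. Thus $\|x-\mu\|\le C_0\sigma$ with probability $4/5$.

Apply Lemma 2 to the optimal normal, with $r=s\rho$ and $\Delta=C_0s\rho\beta^{1/q}$. By Markov's inequality, at most $\beta|P_{opt}|=\delta\gamma n$ inliers have $\langle w,p-\mu\rangle>r$. All other inliers have projection at least $\phi(s')\rho$. □

### 2.4 Two-class SVM with Outliers

Now classes $P_1,P_2$ have outlier fractions $\gamma_1,\gamma_2\le1/5$, and $\rho$ is the width of the widest slab separating them after these fractions are removed. Let $\beta_i=\delta\gamma_i/(1-\gamma_i)$. Suppose that the optimal subset of $P_i$ has spread at most a given number $\sigma_i\le s_i\rho\beta_i^{1/q}$.

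We estimate both centroids and use the direction of $x=x_1-x_2$. Along it, we discard the $\lfloor(1+\delta)\gamma_1|P_1|\rfloor$ lowest points of $P_1$ and the $\lfloor(1+\delta)\gamma_2|P_2|\rfloor$ highest points of $P_2$.

**Theorem 3.** *If $s'=\sum_i(1+3C_0\beta_i^{1/q})s_i<2$, the remaining points are separated by width at least $\phi(s')\rho$ with probability at least $3/5$.*

*Proof.* Let $\mu_1,\mu_2$ be the centroids of the optimal subsets. When both estimates succeed, apply Lemma 2 with $\mu=\mu_1-\mu_2$, $r=(s_1+s_2)\rho$ and $\Delta=C_0\rho\sum_is_i\beta_i^{1/q}$.

Give up the inliers of $P_1$ with $\langle w,p-\mu_1\rangle>s_1\rho$, and those of $P_2$ with $\langle w,p-\mu_2\rangle<-s_2\rho$. These are at most $\delta\gamma_i|P_i|$ points of class $i$. Every difference $z=p_1-p_2$ of the other inliers satisfies both hypotheses of the lemma. □

### 2.5 Time and Space Complexity

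Step 1 takes $\tilde O(d^2)$ time, independently of $n$. Step 2 takes $O(nd)$ time by linear-time selection. The same bounds hold for space and for two classes. Repeating the algorithm and keeping the widest margin reduces the failure probability exponentially.

## 3 Lower Bounds

We call a task *intractable* if it is NP-hard (when $q=2$), or has no randomized polynomial-time algorithm under randomized ETH (when $q>2$). This hypothesis implies that 3-SAT with $k$ clauses has no randomized $2^{o(k)}$-time algorithm. The parameters $\gamma,\delta,s$ below are fixed positive rationals.

**Theorem 4.** *For every $q$ and $0<\eta\le1/2$ there is $\delta_0>0$ such that the following holds for all $\delta\le\delta_0$, $\gamma\le1/5$ and $s\le2$. On $s$-concentrated inputs, it is intractable to find a margin of width $\phi((1-\eta)s)\rho$ that misclassifies at most $(1+\delta)\gamma n$ points.*

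**Theorem 5.** *For every $q$ there is $c_q>0$ such that, for all $\delta<1$, $\gamma\le1/5$ and $s\le2$, finding a $(c_qs^2,\delta)$-approximation on $s$-concentrated inputs is intractable.*

Section 3.1 derives both theorems from two gadgets. We construct the gadgets for $q=2$ in Section 3.2, and for $q>2$ in Section 3.3.

### 3.1 From Gadgets to SVM

**Main idea.** The worst case for Algorithm 1 is planar. Most inliers sit at one point of the optimal hyperplane, and slightly more than $\delta\gamma n$ sit at another, about $s\rho$ away. We hide the second group among the outliers, so that finding any useful direction in which to tilt the normal amounts to solving 3-SAT.

**Definition 3.** *An $(\alpha,\alpha',\kappa)$-gadget maps a 3-CNF formula to a point-set $V$, with $\alpha|V|$ an integer, such that:*

- *if the formula is satisfiable, some unit vector $y$ has $\langle y,v\rangle\ge1$ for at least $\alpha|V|$ points $v\in V$;*
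- *otherwise, every unit vector $y$ has $\langle y,v\rangle>\kappa$ for at most $\alpha'|V|$ points.*

*For $q=2$ the map runs in polynomial time. For $q>2$ it runs in time $2^{\tilde O(\sqrt k)}$ on $k$ clauses, and has its stated properties with probability $0.99$.*

**Lemma 3** (Minority Gadget). *For every $q$ and rational $0<\kappa\le1/32$, there are a rational $\alpha>0$ and an $(\alpha,\kappa\alpha,\kappa)$-gadget in which every $S\subset V$ of size $\alpha|V|$ has $\|S\|_q\le1+2\kappa$.*

**Lemma 4** (Majority Gadget). *For every $q$ there are a constant $K\ge1$ and a $(0.8,0.55,1/4)$-gadget with $\|V\|_q\le K$. For $q=2$ and every rational $\alpha\in[0.8,1)$, there is an $(\alpha,0.55,1/4)$-gadget with $\|V\|_2^2\le1/(1-\alpha)$.*

Given a gadget and $t\in(0,2]$, let $m=\alpha|V|$ and let $\theta$ attain $\phi(t)$. For $n$ with $|V|-m\le\gamma n$ and $m\le(1-\gamma)n$, let $P$ consist of

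- $(1-\gamma)n-m$ copies of $c=(\sec\theta,0)$;
- the points $p_v=c+t(-\sin\theta,\ v\cos\theta)$ for $v\in V$;
- $\gamma n-(|V|-m)$ copies of the origin.

Replicating $V$ a constant number of times preserves its properties and makes all counts below integral. The final comparisons in our proofs are strict, so coordinates can be rounded to rationals.

**Lemma 5.** *(a) If the formula is satisfiable, then $\rho\ge1$.*

*(b) If it is unsatisfiable and $(\alpha-\alpha')|V|>\delta\gamma n$, every margin misclassifying at most $(1+\delta)\gamma n$ points has width at most $\sqrt{\phi(t)^2+\kappa^2t^2}$.*

*(c) For every nonempty $S\subset V$, we have $\|\{p_v-c:v\in S\}\|_q\le t\max\{1,\|S\|_q\}$.*

*Proof.* (a) Along the unit vector $(\cos\theta,\ y\sin\theta)$, the point $c$ has projection $1$. The point $p_v$ has projection $1+t\sin\theta\cos\theta\,(\langle y,v\rangle-1)$. Thus $(1-\gamma)n$ points have projection at least $1$.

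(b) Write a unit normal as $u=(u_0,u_1y)$, with $u_1\ge0$ and $\|y\|=1$. If $\langle y,v\rangle\le\kappa$, then

$$\langle u,p_v\rangle\le u_0\phi(t)+u_1\kappa t\le\sqrt{\phi(t)^2+\kappa^2t^2}.$$

A wider margin misclassifies all such points and all copies of the origin. These number at least $\gamma n+(\alpha-\alpha')|V|$.

(c) By Minkowski's inequality, the $L_q$ norm of $\langle u,p_v-c\rangle$ over $S$ is at most $t(|u_0|\sin\theta+u_1\|S\|_q\cos\theta)$. Now apply Cauchy–Schwarz. □

*Proof.* **(of Theorem 4)** Use Lemma 3 with a rational $\kappa\le\eta/16$. Put $\delta_0=\min\{\alpha/2,\kappa^2\}$, $t=(1-\eta/2)s$ and $\sigma=s\beta^{1/q}$. Choose $n$ so that $\delta\gamma n=(1-2\kappa)m$. Then $|V|\le\gamma n$, so $P$ is well defined. Also $(\alpha-\kappa\alpha)|V|>\delta\gamma n$.

Suppose that the formula is satisfiable, so that $\rho\ge1$. An optimal subset avoids the origin. It contains a copy of $c$, since $|V|<(1-\gamma)n$. Exchanging its points $p_v$ for unused copies of $c$ cannot decrease the margin. Hence some $P_{opt}$ consists of all copies of $c$ and exactly $m$ points $p_v$.

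For a unit vector $u$, the function $\langle u,p-c\rangle$ vanishes outside a fraction $\beta/(1-2\kappa)\le\kappa^2$ of $P_{opt}$. By Hölder's inequality, its mean is at most $\kappa$ times its $L_q$ norm in absolute value. Lemma 5(c) now gives

$$\sigma_q(P_{opt})\le(1+\kappa)(1+2\kappa)\,t\Big(\frac{\beta}{1-2\kappa}\Big)^{1/q}\le(1+5\kappa)\,t\beta^{1/q}<\sigma .$$

So the input is $s$-concentrated, and a solution has width at least $\phi(a)$, where $a=(1-\eta)s$.

By Lemma 1, $\phi(a)-\phi(t)\ge\eta s^2/12$. By concavity, $\phi(a)\ge1-a/2\ge\eta$. Therefore

$$\phi(a)^2-\phi(t)^2\ge\eta^2s^2/12>\kappa^2t^2 .$$

If the formula is unsatisfiable, Lemma 5(b) rules out width $\phi(a)$. Checking the output of an algorithm thus decides satisfiability. □

*Proof.* **(of Theorem 5)** Take $\delta_0$ from Theorem 4 with $\eta=1/2$. For $\delta\le\delta_0$ the claim follows from $\phi(s/2)\le1-s^2/24$.

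For $\delta>\delta_0$, use Lemma 4 with $\alpha=0.8$, $|V|=5\gamma n$ and $t=s/(3K(5/\delta_0)^{1/q})$. There are no copies of the origin, and centering at most doubles an $L_q$ norm. By Lemma 5(c), every subset of size $(1-\gamma)n$ has spread at most

$$2tK\Big(\frac{5\gamma}{1-\gamma}\Big)^{1/q}<s\beta^{1/q}.$$

With $\sigma=s\beta^{1/q}$, a satisfiable formula therefore gives an $s$-concentrated input with $\rho\ge1$. For an unsatisfiable formula, Lemma 5(b) applies because $|V|/4>\delta\gamma n$. It bounds the width by

$$\sqrt{1-t^2/6+t^2/16}<1-t^2/20.\tag{2}$$

Since $t/s$ depends only on $q$, the theorem follows. □

**Remark 1.** *Theorem 3 is tight in the same sense. Given $s=s_1+s_2$, take $P_1=(s_1/s)P$, $P_2=-(s_2/s)P$ and $\gamma_1=\gamma_2=\gamma$. In every direction, the two-class width equals the one-class width for $P$.*

### 3.2 Gadgets for the Variance

A Label Cover instance is a regular graph $(W,E)$ with a map $\pi_{e,w}:[\ell]\to[\ell']$ for each edge $e$ and endpoint $w$. A labeling of $W$ by $[\ell]$ satisfies $e=ww'$ if the two labels have the same image. We use its smooth version.

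**Theorem 6** (Guruswami et al. 2016; see also Briët, Regev, and Saket 2017). *For every $\zeta>0$ there is $R$ such that, for every $\omega>0$, 3-SAT reduces in polynomial time to Label Cover with constant $\ell,\ell'$ and the following properties.*

1. *If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies less than a fraction $\zeta$.*
2. *Every fiber of every $\pi_{e,w}$ has at most $R$ elements.*
3. *For every $w$ and labels $i\ne j$, at most a fraction $\omega$ of the edges $e$ at $w$ have $\pi_{e,w}(i)=\pi_{e,w}(j)$.*
4. *For every $\nu$, any $\nu|W|$ vertices span at least $\nu^2|E|/2$ edges.*

The next lemma is the subspace encoding used in these two papers. We include its proof for completeness.

**Lemma 6.** *For all $\nu,\tau>0$, a formula can be mapped in polynomial time to a subspace $H\subset(\mathbb R^\ell)^W$ with the following properties. If the formula is satisfiable, $H$ contains a vector $b$ whose blocks $b_w$ are all standard basis vectors. Otherwise, every $b\in H$ with $\|b\|^2\le|W|$ has $\|b_w\|_\infty\le\tau$ for all but $2\nu|W|$ vertices.*

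*Proof.* Take $\zeta=\nu^4\tau^4/64$, then $\Lambda=16R^2/(\nu\tau^2)$ and $\omega=\nu^2/(4\Lambda^2)$. Define $H$ by requiring, for each edge $ww'$, that $b_w$ and $b_{w'}$ have equal sums over corresponding fibers. The satisfiable case is immediate.

Otherwise, at most $\nu|W|$ blocks have $\|b_w\|^2>1/\nu$. Suppose that a set $W'$ of at least $\nu|W|$ other vertices have $\|b_w\|_\infty>\tau$. Call an entry *large* if its absolute value is at least $\tau/(4R)$. Each block in $W'$ has at most $\Lambda$ large entries. By properties 3 and 4, at least a fraction $\nu^2/2-\Lambda^2\omega=\nu^2/4$ of the edges lie inside $W'$ and have at most one large entry in each fiber, at both ends.

For such an edge $ww'$, the fiber containing the largest entry of $b_w$ has sum at least $3\tau/4$ in absolute value. The corresponding fiber of $w'$ then contains an entry of absolute value at least $\tau/2$. Label each vertex of $W'$ at random among its at most $4/(\nu\tau^2)$ entries of that size. The expected fraction of satisfied edges is at least $(\nu^2/4)(\nu\tau^2/4)^2=\zeta$, a contradiction. □

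We test the blocks with independent coordinates, as in (Feldman et al. 2012). For rational $a\in(0,1)$, let $x\in\mathbb R^\ell$ have independent entries equal to $1$ with probability $a$, and to $-a/(1-a)$ otherwise. They have mean $0$ and variance $a/(1-a)$.

Let $\Pi$ be the orthogonal projection onto $H$, and let $w\in W$ be uniform. Let $V_a$ be a point-set realizing the distribution of $v=\sqrt{|W|}\,\Pi(e_w\otimes x)$. It has size $O(|W|)$. For a unit vector $y$,

$$\langle y,v\rangle=\langle b_w,x\rangle,\qquad\text{where } b=\sqrt{|W|}\,\Pi y\in H,\quad\|b\|^2\le|W|.\tag{3}$$

Hence $\|V_a\|_2^2\le a/(1-a)$. For a satisfiable formula, some $y$ has $\langle y,v\rangle=1$ on a fraction $a$ of $V_a$.

*Proof.* **(of Lemma 4, $q=2$)** Take $V=V_\alpha$ and $\nu=0.01$. In the unsatisfiable case, consider a block with $\|b_w\|_\infty\le\tau$. If $\langle b_w,x\rangle$ has standard deviation at most $1/8$, it exceeds $1/4$ with probability at most $1/4$, by Chebyshev's inequality. Otherwise, the Berry–Esseen theorem bounds this probability by $1/2+O(\tau/(1-\alpha))$, which is at most $0.51$ for small $\tau$. The exceptional blocks add at most $0.02$. □

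A single value of $a$ does not suffice for Lemma 3, because $b$ may concentrate on a few blocks with $\|b_w\|^2\approx1/a$. We therefore mix many values, in the spirit of the mixed noise rates of (Håstad 2001). A block can profit from only a few of them.

*Proof.* **(of Lemma 3, $q=2$)** Let $J=\lceil48/\kappa^3\rceil$, let $a_j=\kappa2^{-j}$ for $1\le j\le J$, and let $\alpha=J/\sum_ja_j^{-1}$. Take $\nu=\kappa\alpha/6$ and $\tau^2=\kappa^5/6$. Let $V$ be the mixture of the sets $V_{a_j}$ with weights $\alpha/(Ja_j)$.

In the satisfiable case, a fraction $\alpha$ of $V$ has projection $1$. We always have $\|V\|_2^2\le\alpha/(1-\kappa)$. Thus every subset of size $\alpha|V|$ has $\|S\|_2^2\le1/(1-\kappa)\le(1+2\kappa)^2$.

In the unsatisfiable case, consider a block with $\|b_w\|_\infty\le\tau$, and put $B=\|b_w\|^2$. At scale $j$, the entries of $x$ lie in $[-1,1]$ and have variance at most $2a_j$. So $\mathbb E\langle b_w,x\rangle^4\le12a_j^2B^2+2a_j\tau^2B$. With $A=4B/\kappa^2$, Markov's inequality gives

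$$\Pr[\langle b_w,x\rangle>\kappa]\le\min\{1,(Aa_j)^2\}+2a_j\tau^2B/\kappa^4 .$$

Splitting at $a_j=1/A$ and summing two geometric series yields $\sum_ja_j^{-1}\min\{1,(Aa_j)^2\}\le4A$. By (3), the average of $B$ over $w$ is at most $1$. The fraction of $V$ with projection above $\kappa$ is therefore at most

$$2\nu+\frac{16\alpha}{J\kappa^2}+\frac{2\alpha\tau^2}{\kappa^4}\le\kappa\alpha.\qquad\square$$

### 3.3 Gadgets for Higher Moments

The preceding construction gives no control of higher moments. For $q>2$ we start instead from the problem of finding a product vector. Its connection with directional fourth moments is due to (Barak et al. 2012).

**Theorem 7** (Aaronson et al. 2009; Harrow and Montanaro 2013). *For every fixed $\xi>0$, a formula with $k$ clauses can be mapped in time $2^{\tilde O(\sqrt k)}$ to a Hermitian operator $0\preceq M\preceq I$ on $\mathbb C^N\otimes\mathbb C^N$. The maximum of $(a\otimes b)^*M(a\otimes b)$ over unit vectors $a,b$ is $1$ if the formula is satisfiable, and at most $\xi$ otherwise.*

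In the first case $M$ fixes some unit product vector. In the second, $\|M(a\otimes b)\|\le\sqrt\xi$ for all unit $a,b$. We regard complex spaces as real ones, with $\langle y,v\rangle=\mathrm{Re}(y^*v)$. Let $g,h$ be independent standard complex Gaussian vectors in $\mathbb C^N$, with $N$ large.

**Sampling.** Both gadgets are samples of a random vector $v$ of dimension $d'=N^{O(1)}$ with $\|v\|=O((1+\|g\|\|h\|)^J)$ for a constant $J$. With probability $0.99$, a sample of polynomial size $L$ has two properties. All its points have norm at most $N'=O(N^J)$. By the VC theorem, it also reproduces the probability of every halfspace up to $\varepsilon=O(\sqrt{d'/L})$.

Integrating tails, for every unit $y$ and $z\ge0$, the sample mean of $(|\langle y,v\rangle|-z)_+^q$ exceeds its expectation by at most $2\varepsilon N'^q$. For a large enough $L=N^{O(1)}$, all these errors are $o(1)$. It thus suffices to prove the gadget properties for the distribution of $v$, with constant slack.

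*Proof.* **(of Lemma 3, $q>2$)** Let $T=32q/\kappa^2$ and $\xi=1/T^2$. Choose a rational $\alpha\in[e^{-T}/8,e^{-T}/4]$, and put

$$v=\tfrac2T\,M(g\otimes h).$$

Fix a unit vector $y$. Let $\lambda_i$ be the singular values of $My$, viewed as an $N\times N$ matrix, so that $\sum\lambda_i^2\le1$. By unitary invariance, $Z=T\langle y,v\rangle$ is distributed as $\sum_i2\lambda_i\mathrm{Re}(g_ih_i)$. Conditioning on $h$ gives

$$\mathbb E e^{rZ}=\prod_i(1-r^2\lambda_i^2)^{-1}\qquad\text{whenever }|r|\max_i\lambda_i<1.\tag{4}$$

In the satisfiable case, let $y$ be a product vector fixed by $M$. Then $Z$ is a standard Laplace variable, and $\Pr[Z\ge T]=e^{-T}/2\ge2\alpha$.

In the unsatisfiable case, all $\lambda_i^2\le\xi$. For $r=\kappa T/4$, the product in (4) is at most $e^{2r^2}$. Hence

$$\Pr[Z>\kappa T]\le e^{-\kappa^2T^2/8}=e^{-4qT}\le\kappa\alpha/2 .$$

In both cases, $r=1/(1+\kappa)$ gives $\mathbb Ee^{r|Z|}\le2/(1-r^2)\le4/\kappa$. So the excess $X=(|\langle y,v\rangle|-1-\kappa)_+$ satisfies $\Pr[X>z]\le(4/\kappa)e^{-T-Tz/2}$, and

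$$\mathbb EX^q\le\frac4\kappa e^{-T}\Big(\frac{2q}T\Big)^q\le\frac{\alpha\kappa^q}8 .$$

The sample mean of $X^q$ is then at most $\alpha\kappa^q$. On any subset $S$ of size $\alpha|V|$, the $L_q$ norm of $X$ is at most $\kappa$. This gives $\|S\|_q\le1+2\kappa$. □

The majority gadget needs a skewed projection, and we obtain it from polynomials of higher degree. A *flattening* of a tensor is the matrix obtained by splitting its slots into two nonempty groups. We use the following form of the fourth moment theorem.

**Theorem 8** (Nualart and Peccati 2005; Peccati and Tudor 2005). *Consider a sequence of sums $\sum_{j\le J}I_{2j}(f_j)$ of multiple Wiener integrals with symmetric kernels, where $J$ is fixed. Suppose that each $\|f_j\|$ converges, and that the contractions $f_j\otimes_rf_j$, $1\le r<2j$, tend to zero in norm. Then the sums converge in law to a centered, possibly degenerate, normal variable.*

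*Proof.* **(of Lemma 4, $q>2$)** The variable $g_1h_1$ is rotation invariant and almost surely nonzero. So it lies with probability at least $0.9$ in a compact set

$$\{z: r_1\le|z|\le r_2,\ |\arg z|\le0.95\pi\},\qquad r_1>0.$$

This set has connected complement. Approximating $2/z$ on it by Runge's theorem, and multiplying by $z$, gives a fixed polynomial $F(z)=\sum_{j=1}^Jc_jz^j$ with $\mathrm{Re}\,F\ge1$ on the set.

Consider tensors with $j$ left slots and $j$ right slots. Let $\Pi_j$ project onto those that are symmetric within each side. Let $M_{l,l'}$ apply $M$ to left slot $l$ and right slot $l'$. With $\chi(\lambda)=(1-(1-\lambda)/\xi)_+$ and $\xi<1$, define

$$G_j=\chi(\Pi_jM_{1,1}\Pi_j),\qquad v=\sqrt J\,\bigoplus_{j=1}^Jc_j\,G_j(g^{\otimes j}\otimes h^{\otimes j}).$$

For a unit vector $y$, we can write

$$\langle y,v\rangle=\sum_j\langle z_j,\ g^{\otimes j}\otimes h^{\otimes j}\rangle,\tag{5}$$

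where $z_j$ lies in the range of $G_j$ and $\|z_j\|=O(1)$. The $j$-th term has second moment at most $(j!)^2\|z_j\|^2$. Gaussian hypercontractivity therefore bounds the $L_q$ norm of (5) by a constant depending only on $q$.

If $M$ fixes $a\otimes b$, then $G_j$ fixes $a^{\otimes j}\otimes b^{\otimes j}$. The unit vector $y=J^{-1/2}\bigoplus_ja^{\otimes j}\otimes b^{\otimes j}$ gives $\langle y,v\rangle=\mathrm{Re}\,F((a^*g)(b^*h))$. This is at least $1$ with probability at least $0.9$.

Now let the formula be unsatisfiable, and let $z$ be a unit vector in the range of $G_j$. By symmetry, $z^*M_{l,l'}z\ge1-\xi$ for all $l,l'$, so $\|z-M_{l,l'}z\|\le\sqrt\xi$. Any split of the slots separates some left slot $l$ from some right slot $l'$. For a unit vector $x\otimes x'$ across this split, the reduced state on these two slots is a mixture of product states. Hence $\|M_{l,l'}(x\otimes x')\|\le\sqrt\xi$, and $|z^*(x\otimes x')|\le2\sqrt\xi$. Every flattening of $z_j$ thus has operator norm $O(\sqrt\xi)$.

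The $j$-th term of (5) is the real part of a homogeneous holomorphic polynomial, so it is harmonic. It therefore equals $I_{2j}(f_j)$, where $f_j$ is its symmetric coefficient tensor in standard real Gaussian coordinates. We obtain $f_j$ from $\bar z_j$ by applying a map of norm one in each slot, taking the real part, and symmetrizing. These operations preserve the bound on all flattenings. Since $f_j\otimes_rf_j$ is a flattening times its transpose, $\|f_j\otimes_rf_j\|=O(\sqrt\xi)$.

By Theorem 8, every sequence of variables (5) with $\xi\to0$ has a subsequence converging to a centered normal variable. Such a limit gives $[1/4,\infty)$ probability at most $1/2$. So a sufficiently small constant $\xi$ ensures $\Pr[\langle y,v\rangle>1/4]\le0.54$ for all unsatisfiable formulas and all $y$. □

## 4 Larger Budgets

When $\delta$ is large, the outliers form a minority of the points that we may discard. The reduced convex hull (Crisp and Burges 1999) can be distorted by outliers, as observed in (Ding and Xu 2015). We show that it is nevertheless optimal in this range, up to a constant factor, after a standard covariance reweighting (see, *e.g.,* Steinhardt, Charikar, and Valiant 2018).

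**Theorem 9.** *Let $1\le\delta\le1/(5\gamma)$ and $0<\hat s\le1$. Consider inputs with $\sigma_2(P_{opt})\le\sigma\le\hat s\rho\delta\sqrt\gamma$. There are absolute constants $C,c'>0$ such that a $(C\hat s^2,\delta)$-approximation can be found in randomized polynomial time whenever $C\hat s^2<1$, while finding a $(c'\hat s^2,\delta)$-approximation is NP-hard.*

*Proof.* For $\delta<4$, use Theorem 2 with slack $1/2$. Let $\delta\ge4$, let $x_0$ be a successful estimate from Step 1 of Algorithm 1, and put $A=(1+C_0^2)\sigma^2$. By semidefinite programming, find weights $\omega_p\in[0,1]$ with

$$\sum_p\omega_p\ge(1-\gamma)n,\qquad\sum_p\omega_p(p-x_0)(p-x_0)^T\preceq An\,I.$$

The indicator of $P_{opt}$ is feasible, and an approximate solution only changes the constants. The set $Q=\{p:\omega_p\ge1/2\}$ omits at most $2\gamma n$ points. For any coefficients $\lambda$, it satisfies

$$\Big\|\sum_{p\in Q}\lambda_p(p-x_0)\Big\|\le\sqrt{2An}\,\|\lambda\|_2 .\tag{6}$$

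Put $k=\delta\gamma n/2$. Let $x=\sum\lambda_pp$ be the shortest convex combination of $Q$ with all $\lambda_p\le1/k$. The outliers carry total weight $\lambda_{out}\le2/\delta\le1/2$. Let $x'\in conv(P_{opt})$ be the normalized inlier part of this combination. Then

$$x-x'=\sum_{p\notin P_{opt}}\lambda_p(p-x_0)-\lambda_{out}(x'-x_0).$$

Applying (6) to both terms gives

$$\|x-x'\|\le\sqrt{2An}\Big(\frac{\sqrt{\gamma n}}k+\frac4{\delta\sqrt k}\Big)\le\Delta:=\frac{7\sqrt A}{\delta\sqrt\gamma}=O(\hat s\rho).$$

By the choice of $C$ we may assume $\Delta<\rho\le\|x'\|$. Then $u=x/\|x\|$ is defined and $\langle u,x'\rangle>0$. Since $x'$ is within $\Delta$ of the line spanned by $u$, we have $\langle u,x'\rangle\ge\sqrt{\rho^2-\Delta^2}$.

Return the width $\max\{\langle u,p\rangle:\lambda_p>0\}$, which is at least $\langle u,x'\rangle$. By the optimality of $x$, every point of $Q$ with smaller projection has weight $1/k$. So at most $k+2\gamma n\le\delta\gamma n$ points are misclassified.

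For the lower bound, use Lemmas 4 and 5 with $\alpha=1-1/(5\delta)$, $|V|=5\delta\gamma n$, $t=\hat s/6$ and $\sigma=\hat s\delta\sqrt\gamma$. Every subset of size $(1-\gamma)n$ has directional variance at most $25\delta^2\gamma t^2/(1-\gamma)<\sigma^2$. A satisfiable formula gives $\rho\ge1$. Since $(\alpha-0.55)|V|>\delta\gamma n$, an unsatisfiable one gives the bound (2). □

## 5 Conclusions

We have determined what remains of the RGD-tree guarantee when the diameter of the inliers is replaced by a directional moment. For small slack, the attainable margin follows the curve $\phi$, and a robust centroid attains it. The exact curve is established in the limit $\delta\to0$; for fixed $\delta$, our bounds on the loss match up to a constant factor. We have not determined that constant, nor whether ETH can be replaced by NP-hardness for $q>2$.
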